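# The Price of Causality in Network Approximation of Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much accuracy is lost when the tensor product networks of Dingankar and Sandberg are required to be causal. The systems are continuous, causal and possibly nonlinear, with bounded Lipschitz inputs of $m$ variables and outputs in $L^p$. Size means the number of tensor product terms. Let $\gamma=\max(1/2,1/p)$. Up to logarithmic factors and a polynomially small additive error, an $n$-term network can be replaced by a causal one of the same size with $n^\gamma$ times the error. For every $m\ge2$ and $1\le p\le\infty$, the exponent $\gamma$ cannot be lowered.

A rate $n^{-\alpha}$ with $\alpha>\gamma$ thus gives a causal rate with exponent $\alpha-\gamma$, up to logarithms. We construct systems with rate $n^{-\alpha}$ whose causal exponent is at most $(\alpha-\gamma)/(1-(\gamma/\alpha)^m)$.

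## I. Introduction

Let $G$ be the input-output map of a time-varying nonlinear system whose signals are functions on $D=\mathbb R_+^m$. Dingankar and Sandberg [1] proved that, on certain compact sets of Lipschitz inputs, $G$ is continuous exactly when it is a uniform limit of tensor product networks

$$Mx=\sum_{i=1}^{\ell}\phi_i(x)v_i,\qquad \phi_i(x)=\sum_j a_{ij}\,u_{ij}[y_{ij}(x)].\tag{1}$$

Each $\phi_i$ may read the whole input, so $M$ can anticipate even when $G$ does not. In a causal network, each $v_i$ is switched on only after the data read by $\phi_i$ have arrived.

Write $d_\ell(G)$ for the best error with $\ell$ terms, and $c_\ell(G)$ for the best error with $\ell$ causal terms. For causal $G$, the conclusion $d_\ell(G)\to0$ of [1] is easily improved to $c_\ell(G)\to0$. We ask whether this improvement is possible at comparable size and accuracy.

With two or more variables it is not. For $L^2$ outputs, Theorem 1 gives a system that $2n$ terms approximate within $2/\sqrt n$, while any prescribed number of causal terms leaves an error of at least $1/2$. Theorem 2 shows that the factor $\sqrt n$ is the worst possible, up to logarithms and a small additive term. The two theorems have matching exponents for every $p$. Theorem 3 treats rates of convergence. In one variable with $L^2$ outputs, no power of $n$ is lost (Appendix B).

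Qualitative causal approximation theorems appear in [2], [3]. For linear operators that are causal in one variable, the closest results are Erdos's density theorem [4] and Pisier's interpolation theorem for triangular matrices [5]. The closest comparison of rates is that of DeVore, Petrova and Wojtaszczyk [6], who consider a different constraint, greedy selection of a basis. That constraint preserves polynomial rates in Hilbert space and costs about $\sqrt n$ in general Banach spaces. Our additional example for $p=\infty$ adapts theirs, but our main examples exhibit the loss in Hilbert space. We are not aware of an earlier quantitative comparison of $c_\ell$ and $d_\ell$ for nonlinear systems or in several variables.

The upper bound borrows two tools: online Lewis weights [7], which build on [8], [9], and the dyadic decomposition used in range searching [10]. The random signs in the examples act as one-time pads.

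## II. Preliminaries

We order $D$ coordinatewise. Fix $1\le p\le\infty$, put $\gamma=\max(1/2,1/p)$, and let $\|\cdot\|$ be the norm of real $L^p(D)$. When $p=\infty$, every power with exponent $1/p$ is read as $1$.

Let $B$ be the set of all $x:D\to[-1,1]$ with $|x(s)-x(t)|\le|s-t|$. Its metric comes from the norm $\sup_t w(t)|x(t)|$, where $w:D\to(0,1]$ is continuous and vanishes at infinity. Then $B$ is compact [1], and convergence in $B$ is locally uniform convergence. For $s\in[0,\infty]^m$, the stopping map $(T_sx)(t)=x(\min(t,s))$ takes $B$ continuously into itself.

A map $G:B\to L^p(D)$ is *causal* if, for each $s\in D$, equality of $x$ and $x'$ on $[0,s]$ implies $Gx=Gx'$ almost everywhere on $[0,s]$. The same then holds for unbounded boxes. A *system* is a continuous causal map. The *error* of an approximation $M$ is $\sup_{x\in B}\|Gx-Mx\|$.

In (1), the $v_i$ lie in $L^p(D)$, the $a_{ij}$ are real, and the $y_{ij}$ are linear functionals bounded for the weighted norm. The $u_{ij}$ come from a fixed set of continuous functions whose finite sums approximate $\exp$ uniformly on bounded intervals. The inner sums are finite and of unrestricted length.

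We call (1) a *causal network* if for each $i$ there is an $s_i\in D$ such that $y_{ij}=y_{ij}\circ T_{s_i}$ for all $j$, and $v_i$ vanishes outside $s_i+D$. The numbers $d_\ell(G)$ and $c_\ell(G)$ are the infima of the errors of networks and of causal networks with at most $\ell$ terms. In particular, $d_0(G)=\sup_x\|Gx\|$.

By [1, Appendix B], the functionals $\phi_i$ are uniformly dense among the continuous functionals on $B$. If $\phi$ approximates a functional $\psi=\psi\circ T_s$, then so does $\phi\circ T_s$. We may therefore allow arbitrary continuous $\phi_i$, subject to $\phi_i=\phi_i\circ T_{s_i}$ in the causal case. A partition of unity then gives

$$d_\ell(G)=\inf_{\dim V\le\ell}\ \sup_{x\in B}\ \operatorname{dist}(Gx,V).$$

We use the following theorem of Kashin [11], in the form due to Garnaev and Gluskin [12]. There is an absolute constant $C_0$ such that, for $1\le n<K$, the Euclidean unit ball of $\mathbb R^K$ lies within $C_0\sqrt{\log(eK/n)/n}$ of some $n$-dimensional subspace in the maximum norm.

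Put $W(y)=0$ for $y\le1$. For $y>1$, put

$$W(y)=\begin{cases}1,&p\le2,\\ C_0\sqrt{y\log(ey)},&p>2.\end{cases}$$

It follows that, for the uniform probability on $K$ points,

$$\text{the unit ball of }L^{1/\gamma}\text{ is within }W(K/n)\text{, in }L^p\text{, of a subspace of dimension at most }n.\tag{2}$$

## III. Comparison of Causal and Noncausal Approximation

### A. The lower bound

**Theorem 1.** *Let $m\ge2$. For all positive integers $n$ and $\kappa$ there is a system $G$ with*

$$d_0(G)\le1,\qquad d_{2n}(G)\le2W(2\kappa)\,n^{-\gamma},\qquad c_{\kappa n}(G)\ge1/2.$$

For $p\le2$, the middle bound does not depend on $\kappa$.

**Proof:** The output will consist of $n$ groups of cells. Each cell decodes a value from the input, and a group falls silent if the cells of an earlier group disagree. Thus essentially only one group is nonconstant, and $n$ terms nearly suffice. However, no cell can predict its value from what it sees of earlier cells, so a causal network needs a term for each cell. We build this with nested groups, which Theorem 3 will require.

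**Lemma 1.** *Let $1\le q\le m$, and let $k_1,\dots,k_q$ be positive integers. Put $n_0=1$, $n_l=k_1\cdots k_l$ and $K=n_q$. There is a system $G$ with the following properties.*

*(a) $d_0(G)\le1$. The outputs are constant on each of $K$ fixed disjoint unit cubes and vanish elsewhere. The cubes can be placed arbitrarily far along the first axis.*

*(b) Every causal map with values in an $\ell$-dimensional subspace has error at least $1-\ell/K$.*

*(c) $d_{qn}(G)\le2\sum_{l=1}^q n_{l-1}^{-\gamma}\,W(n_l/n)$ for all $n\ge1$.*

**Proof of the Lemma:** A *node of depth $l$* is a word $(j_1,\dots,j_l)$ with $1\le j_i\le k_i$. Nodes of depth $q$ are *leaves*. We write $j|l$ for the prefix of $j$ of length $l$, and identify a node with the set of leaves extending it. The symbol $<$ denotes lexicographic order on words of equal length.

Let $r_1(j)$ be the position of the leaf $j$ in this order, counted from $1$, plus any fixed nonnegative integer. For $2\le l\le q$, order the nodes of depth $l$ lexicographically, except that the last letter is compared in reverse. Let $r_l(j)$ be the position of $j|l$ in that order. Put $r_l(j)=0$ for $l>q$.

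If two leaves $i<j$ first differ in letter $l_0$, then

$$r_1(i)<r_1(j),\qquad r_l(i)\le r_l(j)\ \text{ for } l>l_0,\qquad r_{l_0}(i)>r_{l_0}(j)\ \text{ if } l_0\ge2.\tag{3}$$

The cube of $j$ is $C_j=\prod_{l=1}^m[2r_l(j),2r_l(j)+1]$. With $\mathbf e_l$ the coordinate vectors, the system reads the samples

$$\xi_j=x(2r_1(j)\mathbf e_1),\qquad z_{j|l}=x(2r_l(j)\mathbf e_l)\quad(2\le l\le q).$$

We say that $j$ *sees* the sample at $2r\mathbf e_l$ if $r\le r_l(j)$.

**(Construction)** Write $\operatorname{osc}_\nu$ for the maximum minus the minimum over the leaves of $\nu$. Start with $f^q_j=\xi_j$. For $l=q,q-1,\dots,2$, with $\nu$ ranging over nodes of depth $l-1$, define

$$e_\nu=\tfrac12\operatorname{osc}_\nu\big(z_{j|l}f^l_j\big),\qquad f^{l-1}_j=z_{j|l}\,f^l_j\prod_{\nu<j|(l-1)}(1-e_\nu).$$

Then $|f^l_j|\le1$ and $0\le e_\nu\le1$. Set

$$Gx=K^{-1/p}\sum_j f^1_j\,1_{C_j}.$$

This map is continuous and satisfies (a).

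By downward induction, $f^l_j$ depends only on samples that lie on the axes $1,l+1,\dots,q$ and are seen by $j$. Indeed, if a leaf $i$ lies in a node $\nu<j|(l-1)$, then by (3), $j$ sees everything that $i$ sees on the axes $1,l,\dots,q$. These samples determine $e_\nu$. Hence $G$ is causal.

**(Property c)** For $1\le l<q$, summation over the nodes of depth $l$ gives

$$\sum_\nu\operatorname{osc}_\nu f^l=2\sum_\nu e_\nu\prod_{\nu'<\nu}(1-e_{\nu'})\le2.$$

On each such node, $f=f^1$ is $f^l$ times a constant of modulus at most one. So $\sum_\nu\operatorname{osc}_\nu f\le2$ as well.

Give the leaves the uniform probability, so that $f\mapsto K^{-1/p}\sum f_j1_{C_j}$ is an $L^p$ isometry. For $l\ge1$ let $E_l$ average over nodes of depth $l$, and put $E_0=0$. The oscillation bound, together with $|f|\le1$, yields

$$\|f-E_lf\|_{L^{1/\gamma}}\le2n_l^{-\gamma},\qquad 0\le l<q.$$

Now $f=\sum_{l=1}^qE_l(f-E_{l-1}f)$. The $l$th summand is a function on $n_l$ equally likely nodes, with $L^{1/\gamma}$ norm at most $2n_{l-1}^{-\gamma}$. Applying (2) to each summand proves (c).

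**(Property b)** Distinct sample points are at distance at least $2$. Any sample values in $[-1,1]$ are therefore realized in $B$ by a combination of the bumps $(1-|t-t_0|)_+$ centered at the sample points $t_0$. We use only these inputs.

Let $M$ be causal with values in an $\ell$-dimensional subspace, and put $M_j=K^{1/p}\int_{C_j}Mx$. The vectors $(M_j)_j$ lie in a space of dimension at most $\ell$. The bump of a sample not seen by $j$ vanishes on the box below the upper corner of $C_j$. Thus $M_j$ depends only on the samples that $j$ sees.

Call $j$ *active* if changing $\xi_j$ alone can change $M_j$. Such a change leaves $M_i$ fixed for all $i<j$. The resulting difference vectors, one for each active leaf, are linearly independent. Hence at most $\ell$ leaves are active.

Take independent uniform signs $\sigma_1,\dots,\sigma_{k_1}$ and $z_\nu$, and put

$$\xi_j=\sigma_{j_1}\prod_{l=2}^q z_{j|l}.$$

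Downward induction gives $e_\nu=0$ and $f^l_j=\sigma_{j_1}\prod_{2\le l'\le l}z_{j|l'}$. In particular, $f_j=\sigma_{j_1}$.

Fix an inactive leaf $j$. Negate $\sigma_{j_1}$, and negate $z_\nu$ for every $\nu=(j_1,\dots,j_{l-1},b)$ with $2\le l\le q$ and $b<j_l$. This preserves the distribution and negates $f_j$. By (3), $j$ sees none of the negated $z_\nu$. For a leaf $i<j$, either zero or two factors of $\xi_i$ are negated, so $\xi_i$ is unchanged.

Among the samples seen by $j$, only $\xi_j$ has changed. Hence $M_j$ is unchanged, and $\mathbb E|M_j-f_j|\ge1$. For some input, therefore,

$$\|Gx-Mx\|\ge\frac1K\sum_j|M_j-f_j|\ge1-\frac\ell K,$$

where the first inequality is Jensen's. This proves the lemma.

The theorem is the case $q=2$, $k_1=n$, $k_2=2\kappa$. ∎

### B. The matching upper bound

**Theorem 2.** *There is a constant $C$, depending only on $m$, with the following property. Let $G$ be a system, $n\ge1$, $0<\delta\le1$ and $N=4n\log(3n/\delta)$. Then*

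$$c_\ell(G)\le C\,N^\gamma(\log N)^m\,\big[d_n(G)+\delta\,d_0(G)\big]\qquad\text{for all }\ell\ge CN(\log N)^m.$$

**Proof:** We need a lemma, whose proof is in Appendix A.

**Lemma 2.** *Let $V\subset L^p(D)$ be a space of simple functions of dimension at most $n$, and let $Q_1,\dots,Q_R$ be disjoint measurable sets. There are Euclidean norms $|\cdot|_0\le\dots\le|\cdot|_R$ on $V$ and a function $\omega\ge0$ with $\|\omega\|\le N^\gamma$ such that, for $v\in V$:*

*(i) $|v(t)|\le\omega(t)\,|v|_r$ almost everywhere on $Q_r$;*

*(ii) $|v|_r\le\delta\|v\|+\|v\,1_{Q_1\cup\dots\cup Q_r}\|$ for $0\le r\le R$;*

*(iii) $\log(\Delta_R/\Delta_0)\le N$, where $\Delta_r$ is the determinant of $|\cdot|_r^2$ in a fixed basis.*

**(A small delay)** Given $h>0$ and a positive integer $I$, put $g_i=(i-1)h$ for $1\le i\le I$, and $g_{I+1}=\infty$. Define

$$\theta(u)=\min((u-h)_+,g_I),\qquad(\Theta x)(t)=x(\theta(t_1),\dots,\theta(t_m)).$$

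The map $\Theta$ takes $B$ continuously into $B$. It tends uniformly to the identity as $h\to0$ and $g_I\to\infty$. Since $G$ is uniformly continuous, $G'=G\circ\Theta$ can be made as close to $G$ as we wish, so it suffices to approximate $G'$. By causality, for every coordinate $k$,

$$x=x'\text{ on }\{t_k\le g_i\}\quad\Longrightarrow\quad G'x=G'x'\text{ on }\{t_k<g_{i+1}\}.\tag{4}$$

Let $\epsilon>d_n(G)$ and $\rho=\epsilon+\delta d_0(G)$. Simple functions are dense and $G'(B)\subset G(B)$. Hence there are a space $V$ as in Lemma 2 and a continuous $F:B\to V$ with $\|G'x-Fx\|\le\epsilon$ on $B$. Then $\delta\|Fx\|\le\rho$, and (4) gives

$$x=x'\text{ on }\{t_k\le g_i\}\quad\Longrightarrow\quad\|(Fx-Fx')\,1_{\{t_k<g_{i+1}\}}\|\le2\rho.\tag{5}$$

**(A coarse grid)** Fix $k$ and apply Lemma 2 to the strips $\{g_i\le t_k<g_{i+1}\}$, calling the resulting function $\omega_k$. Put $i_0=1$. As long as possible, let $i_{j+1}$ be the least $i$ with $\Delta_i>4\Delta_{i_j}$. By (iii), this ends at some $i_J$ with $J\le N$. Put $b_j=g_{i_j}$ for $j\le J$, and $b_j=\infty$ for $j>J$. These objects depend on $k$.

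If $b_j\le g_i<b_{j+1}$, the eigenvalues of $|\cdot|_i^2$ relative to $|\cdot|_{i_j}^2$ are at least $1$ and have product at most $4$. So $|\cdot|_i\le2|\cdot|_{i_j}$. If also $x=x'$ on $\{t_k\le b_j\}$, then (ii) and (5) give $|Fx-Fx'|_{i_j}\le4\rho$. By (i),

$$|(Fx-Fx')(t)|\le8\rho\,\omega_k(t)\qquad\text{a.e. on }\{b_j\le t_k<b_{j+1}\}.\tag{6}$$

The points $b_j$ of all the coordinates divide $D$ into cells. Let $Hx$ equal $F(T_sx)$ on the cell with lower corner $s$. Passing from $x$ to $T_sx$ one coordinate at a time and using (6), we obtain $|Hx-Fx|\le8\rho\sum_k\omega_k$ almost everywhere. Thus

$$\|Hx-Fx\|\le8m\rho N^\gamma.\tag{7}$$

The map $H$ is causal, but may have about $nN^m$ terms. We now compress it.

**(Dyadic decomposition)** Let $L=\lceil\log_2(N+1)\rceil$. In coordinate $k$, let $S_j$ act on maps $B\to V$ by stopping the $k$th variable of the input at $b_j$.

An index $1\le a\le J$ has *level* $l$ if it is an odd multiple of $2^l$. For such an index put

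$$I_a=[b_a,b_{a+2^l}),\qquad\partial_a=S_a-S_{a-2^l}.$$

The index $0$ has level $L$, with $I_0=[0,\infty)$ and $\partial_0=S_0$.

Suppose $b_j\le u<b_{j+1}$. The indices $a$ with $u\in I_a$ are $j$ and the numbers obtained from $j$ by successively clearing the lowest nonzero binary digit. Hence $\sum_a1_{I_a}(u)\partial_a$ telescopes to $S_j$. Operators belonging to different coordinates commute, so

$$Hx=\sum_{\mathbf a}1_{Q_{\mathbf a}}F_{\mathbf a}x,\qquad Q_{\mathbf a}=I_{a_1}\times\dots\times I_{a_m},\qquad F_{\mathbf a}=\partial_{a_1}\cdots\partial_{a_m}F,$$

where the $k$th factor refers to coordinate $k$. Each $F_{\mathbf a}x$ is a signed sum of at most $2^m$ values $F(T_sx)$, and every such $s$ lies below the lower corner $s_{\mathbf a}$ of $Q_{\mathbf a}$.

**(Compression)** Fix the levels of $a_1,\dots,a_m$. The corresponding boxes are disjoint. List them lexicographically as $Q_1,\dots,Q_R$, and apply Lemma 2 again.

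Let $Q_r=Q_{\mathbf a}$. An earlier box $Q_{\mathbf a'}$ has $a_k'<a_k$ for some $k$. If $l$ is the level in that coordinate, then $a_k'+2^l\le a_k-2^l$. So $Q_{\mathbf a'}$ lies in $\{t_k<b_{a_k-2^l}\}$.

The terms of $F_{\mathbf a}x$ pair off into differences of values of $F$ at inputs that agree for $t_k\le b_{a_k-2^l}$. By (5), the norm of $F_{\mathbf a}x$ on that set is at most $2^m\rho$. Summing over $k$ and using (ii),

$$|F_{\mathbf a}x|_{r-1}\le(m+1)2^m\rho.\tag{8}$$

Choose a basis of $V$ that is orthonormal for $|\cdot|_{r-1}$ and orthogonal for $|\cdot|_r$. Let $\Pi_r$ be the coordinate projection onto the basis vectors $e$ with $|e|_r>2$. Then

$$\operatorname{rank}\Pi_r\le\log(\Delta_r/\Delta_{r-1}),\qquad|v-\Pi_rv|_r\le2|v|_{r-1}.\tag{9}$$

Replace $1_{Q_r}F_{\mathbf a}x$ by $1_{Q_r}\Pi_rF_{\mathbf a}x$. This is a sum of $\operatorname{rank}\Pi_r$ causal terms, each with switching point $s_{\mathbf a}$. By (iii), the $R$ boxes together need at most $N$ terms. By (i), (8) and (9), the total change is bounded pointwise by $(m+1)2^{m+1}\rho\,\omega$.

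There are at most $(L+1)^m$ choices of levels. Using (7), we have approximated $G'$ with at most $N(L+1)^m$ causal terms and error at most

$$\epsilon+\big[8m+(m+1)2^{m+1}(L+1)^m\big]N^\gamma\rho.$$

Let $\epsilon$ decrease to $d_n(G)$. ∎

**Comments.** For $m\ge2$, the exponent $\gamma$ in Theorem 2 cannot be lowered, even if higher powers of the logarithms are allowed. To see this, apply the bound to the system of Theorem 1, with $2n$ in place of $n$, $\delta=1/n$, and $\kappa$ a sufficiently high power of $\lceil\log n\rceil$. A smaller exponent would make the right side tend to zero, while the left side is at least $1/2$.

The delay also shows that $c_\ell(G)\to0$ for every system. By (4), $G'x=G'T_sx$ on the cell of the fine grid with lower corner $s$, and these finitely many cells can be approximated separately.

### C. Rates of approximation

**Theorem 3.** *Let $m\ge1$ and $\alpha>\gamma$.*

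1. *Every system with $d_n(G)=O(n^{-\alpha})$ satisfies $c_n(G)=O(n^{-(\alpha-\gamma)}\log^b n)$, where $b$ depends only on $m$ and $\alpha$.*
2. *There is a system with $d_n(G)=O(n^{-\alpha})$ and $\limsup_n n^\beta c_n(G)>0$, where*

$$\beta=\frac{\alpha-\gamma}{1-(\gamma/\alpha)^m}\quad\text{if }p<\infty,\qquad\beta=\alpha-\frac12\quad\text{if }p=\infty.$$

**Proof:** Part 1 is Theorem 2 with $\delta=n^{-\alpha}$.

For Part 2, we first find constants $A,A'>0$ and a sequence of systems, each constant on $K$ cubes and zero elsewhere, with $K\to\infty$, $d_0\to0$, and

$$d_n\le An^{-\alpha}\ \ (n\ge1),\qquad c_{K/2}\ge A'K^{-\beta}.\tag{10}$$

Since $\alpha>1/2$, we have $W(y)=O(y^\alpha)$.

**(The case $p<\infty$)** Put $\lambda_l=\sum_{i=1}^l(\gamma/\alpha)^i$, with $\lambda_0=0$. Then

$$\alpha\lambda_l-\gamma\lambda_{l-1}=\gamma,\qquad\beta=\gamma/\lambda_m.$$

For large $r$, apply Lemma 1 with $q=m$ and $n_l=2^{\lfloor r\lambda_l\rfloor}$, and multiply the system by $2^{-\gamma r}$. Since $n_l^\alpha n_{l-1}^{-\gamma}\le2^{\gamma(r+1)}$, properties (a) and (c) give the first bound in (10). Property (b) gives $c_{K/2}\ge2^{-\gamma r-1}$. This is the second bound, because $K\ge2^{r\lambda_m-1}$.

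**(The case $p=\infty$)** Use the cubes and samples of Lemma 1 with $q=1$ and $K$ even, but let the output on $C_j$ be

$$f_j=|\xi_j|\prod_{i<j}(1-|\xi_i|).$$

This defines a system. Since $\sum f_j\le1$, the vector $f$ lies in the Euclidean unit ball, and $d_n\le K^{-1/2}W(K/n)$.

A causal network with fewer than $K$ terms has an inactive leaf $j$. It gives the same $M_j$ for the zero input and for the input whose only nonzero sample is $\xi_j=1$. Its error is therefore at least $1/2$. Multiplying the system by $K^{1/2-\alpha}$ gives (10).

**(A single system)** Choose such systems $G_1,G_2,\dots$ on disjoint families of $K_1,K_2,\dots$ cubes. Put $\Sigma_i=K_1+\dots+K_i$. By passing to a subsequence we may arrange that $\sum_{i'>i}d_0(G_{i'})\le\Sigma_i^{-\alpha}$. Then $G=\sum G_i$ converges uniformly and is a system.

If $2\Sigma_{i-1}\le n<2\Sigma_i$, represent $G_1,\dots,G_{i-1}$ exactly, spend $\lceil n/2\rceil$ terms on $G_i$, and discard the rest. This gives $d_n(G)\le(A+1)2^\alpha n^{-\alpha}$. Restricting a causal network to the cubes of $G_i$ shows that $c_{K_i/2}(G)\ge A'K_i^{-\beta}$. ∎

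## IV. Conclusion

For every $m\ge2$ and $1\le p\le\infty$, the worst-case price of causality is a factor $n^{\max(1/2,1/p)}$ in the error, up to logarithmic factors in size and error and the additive term of Theorem 2. The lower bounds apply to all causal maps with values in a subspace of the given dimension, so richer activations or deeper networks for the $\phi_i$ cannot avoid them. The upper bound counts terms and does not limit the number of neurons within a term.

For each $\alpha>\gamma$, the exponent $\alpha-\gamma$ is the best that holds for all $m$ at once. When $p=\infty$, it is the best for each $m$. For fixed $m\ge2$ and finite $p$ we have not determined the exact rate exponent: it lies between the two values in Theorem 3, whose difference decays geometrically in $m$. The case $m=1$ with $p\notin\{2,\infty\}$ is also not settled here.

## Appendix A

### Proof of Lemma 2

The weights below are a version of the online Lewis weights of [7].

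Up to null sets, split each $Q_r$ into finitely many sets of positive measure on which all members of $V$ are constant. Discard those on which all members vanish. List the rest as $A_1,\dots,A_J$, with the subsets of $Q_1$ first, then those of $Q_2$, and so on. Let $a_j(v)$ be $|A_j|^{1/p}$ times the value of $v$ on $A_j$.

By John's ellipsoid theorem, there is a quadratic form $P_0$ on $V$ with

$$\delta n^{-1/2}\|v\|\le P_0(v)^{1/2}\le\delta\|v\|.$$

Given $P_{j-1}$, let $b>0$ be the squared dual norm of $a_j$ for $P_{j-1}$. If $p<\infty$, let $\tau_j\in(0,1)$ solve $b(1-\tau_j)=\tau_j^{2/p}$. If $p=\infty$, let $\tau_j=(1-1/b)_+$. Put

$$P_j=P_{j-1}+\tau_j^{1-2/p}a_j^2.$$

In both cases $\tau_j^{1-2/p}b=\tau_j/(1-\tau_j)$. By the rank-one update formulas, the squared dual norm of $a_j$ for $P_j$ is $b(1-\tau_j)$, and

$$\frac{\det P_j}{\det P_{j-1}}=\frac1{1-\tau_j},\qquad|a_j(v)|\le\tau_j^{1/p}P_j(v)^{1/2}.\tag{11}$$

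Let $\Lambda=\max\{1,\log(\det P_J/\det P_0)\}$, so that $\sum\tau_j\le\Lambda$. We claim that

$$P_j(v)^{1/2}\le P_0(v)^{1/2}+\Lambda^{\gamma-1/p}\,\|v\,1_{A_1\cup\dots\cup A_j}\|.\tag{12}$$

For $p\ge2$, this is Hölder's inequality applied to $\sum_{i\le j}\tau_i^{1-2/p}a_i(v)^2$. For $p<2$ and $i\le j$, (11) gives

$$\tau_i^{1-2/p}a_i(v)^2\le|a_i(v)|^pP_j(v)^{1-p/2}.$$

Summing and using $P_0\le P_j$, we get $P_j(v)^{p/2}\le P_0(v)^{p/2}+\sum_{i\le j}|a_i(v)|^p$, which implies (12).

By (12), $P_J\le4n\Lambda\delta^{-2}P_0$, and so $\Lambda\le n\log(4n\Lambda/\delta^2)$. Since $n\log\Lambda\le n\log(2n)+\Lambda/2$, it follows that $\Lambda\le2n\log(8n^2/\delta^2)\le N$.

Set $|v|_r=N^{1/p-\gamma}P_j(v)^{1/2}$, where $j$ is the number of the sets $A_i$ contained in $Q_1\cup\dots\cup Q_r$. Set $\omega=N^{\gamma-1/p}\tau_j^{1/p}/|A_j|^{1/p}$ on $A_j$, and $\omega=0$ elsewhere. Then $\|\omega\|\le N^\gamma$, and (i), (ii), (iii) follow from (11), (12) and $\Lambda\le N$, respectively. ∎

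## Appendix B

### One Variable and $L^2$ Outputs

For comparison, we show by a standard least-squares identity that the loss for $p=2$ requires a second variable.

**Proposition.** *If $m=1$ and $p=2$, Theorem 2 holds without the factor $N^\gamma$.*

**Proof:** Take $G'$, $V$, $F$, $\rho$ and the $g_i$ as in the proof of Theorem 2, and write $f=G'x$. For $0\le i\le I$, put

$$|v|_i^2=\delta^2\|v\|^2+\|v\,1_{[0,g_{i+1})}\|^2.$$

The determinants satisfy $\log(\Delta_I/\Delta_0)\le n\log(1+\delta^{-2})\le N$.

Let $\hat v_i\in V$ minimize $\delta^2\|v\|^2+\|(f-v)1_{[0,g_{i+1})}\|^2$, with minimum $\mu_i$. For $i\ge1$, $\hat v_i$ is continuous in $x$, and by (4) it depends only on $x$ on $[0,g_i]$. Testing with $v=Fx$ gives $\mu_I\le2\rho^2$. The $i$th objective equals $\mu_i+|v-\hat v_i|_i^2$, so for $i\le i'$,

$$|\hat v_{i'}-\hat v_i|_i^2+\|(f-\hat v_{i'})\,1_{[g_{i+1},g_{i'+1})}\|^2=\mu_{i'}-\mu_i.\tag{13}$$

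Define $i_j$ and $b_j$ from these determinants as before, with $i_j=I$ for $j>J$. Let $Hx=\hat v_{i_j}$ on $[b_j,b_{j+1})$. Write this interval as $[g_i,g_{i'+1})$, so that $|\cdot|_{i'}\le2|\cdot|_i$. By (13), applied to the pairs $(i-1,i')$ and $(i,i')$, the norm of $f-\hat v_i$ there is at most $3(\mu_{i'}-\mu_{i-1})^{1/2}$. Hence $\|f-Hx\|\le3\mu_I^{1/2}$.

With $l$ the level of $a$, the dyadic decomposition now reads

$$Hx=\hat v_1+\sum_{a=1}^J1_{I_a}\big(\hat v_{i_a}-\hat v_{i_{a-2^l}}\big).$$

Compress the $a$th difference as in (9), using the norms with indices $i_{a-2^l}$ and $i_{a+2^l}$. By (13), the squared error on $I_a$ is at most $4(\mu_{i_a}-\mu_{i_{a-2^l}})$.

Within one level, these index ranges overlap only at endpoints. The ranks therefore sum to at most $N$, and the squared errors to at most $4\mu_I$. Altogether, $n+LN$ causal terms approximate $G'$ within $(3+2L)\sqrt2\,\rho$. ∎
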